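\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\newenvironment{remark}{\noindent{\bf Remark}}{\vspace{2ex}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Worst-Case Exponent of the Aveiro Method Under Complete Dictionary in de Branges Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Aveiro Method Under Complete Dictionary (AMUCD) of Mai and Qian selects interpolation nodes greedily, and converges under a boundary vanishing condition (BVC). We determine its worst-case convergence exponent in de Branges spaces, for targets that are superpositions of reproducing kernels over a compact set. For such targets every bounded sequence of nodes gives faster than geometric convergence. We prove that, under the BVC, the error of AMUCD is $o(n^{-1/2})$, and is $O(n^{-1/2-1/\rho})$ if the sampling sequence of the space has $O(R^\rho)$ points in $[-R,R]$. Conversely, for each $\rho$ we construct such a space, and a combination of one kernel and its derivative, for which the greedy nodes are unique and the error is at least $n^{-1/2-1/\rho}(\log n)^{-C}$ for infinitely many $n$. In particular, the worst-case exponent for these targets over de Branges spaces of exponential type is $3/2$. We also verify the BVC of every fixed order in the Paley-Wiener space, which Mai and Qian left open.
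\end{abstract}

\section{Introduction}

We begin by recalling the spaces in which we work. Let $A$ be an entire function, real on the real line, with infinitely many zeros $\xi_j$, all of them real and simple. Let $\mu_j>0$ satisfy $\sum_j\mu_j/(1+\xi_j^2)<\infty$. The de Branges space $H=H(A,\mu)$ consists of the entire functions
\begin{equation}\label{space}
f(p)=A(p)\sum_j\frac{c_j\sqrt{\mu_j}}{p-\xi_j},\qquad \|f\|^2=\sum_j|c_j|^2<\infty .
\end{equation}
Every infinite-dimensional de Branges space without common zeros has this form \cite[Theorem 22]{dB}, and we take (\ref{space}) as the definition. In the Paley-Wiener space it is the Shannon series. The reproducing kernel is
\[
k_q(p)=K(p,\overline q)=A(p)A(\overline q)\sum_j\frac{\mu_j}{(p-\xi_j)(\overline q-\xi_j)} .
\]
The derivatives $k_q^{(m)}=\partial_{\overline q}^{\,m}k_q$, $m\ge0$, form the complete dictionary. We write $\mathcal N(R)$ for the number of $\xi_j$ in $[-R,R]$.

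Given nodes $p_1,p_2,\dots\in\mathbb C$, let $W_n$ be the subspace of functions vanishing at $p_1,\dots,p_n$, counted with multiplicity, and let $Q_n$ be the orthogonal projection onto $W_n$. The Aveiro Method \cite{CFRST} approximates $f$ by its projection onto $W_n^\perp$, so that the remainder is $r_n=Q_nf$. Mai and Qian \cite{MQ} select the nodes by
\begin{equation}\label{rule}
p_{n+1}\in\arg\min_{p_{n+1}\in\mathbb C}\|r_{n+1}\| ,
\end{equation}
and call the result the Aveiro Method Under Complete Dictionary (AMUCD). A derivative of the kernel enters precisely when a node is repeated. The boundary vanishing condition (BVC) of order $m$ is
\begin{equation}\label{bvc}
\lim_{|q|\to\infty}\frac{|f^{(m)}(q)|}{\|k_q^{(m)}\|}=0\quad\text{for all }f\in H ,
\end{equation}
and the case $m=0$ is the weak BVC. The following two results are known, in a more general setting than ours.

\begin{prop}[\cite{MQ}]
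Under the weak BVC, for every $f\in H$ the minimum in $(\ref{rule})$ is attained at each step, and $\|r_n\|\to0$.
\end{prop}

\begin{prop}[\cite{Q}]
If $f=\sum_j a_jk_{q_j}/\|k_{q_j}\|$ with $\sum_j|a_j|\le B$, and the nodes satisfy $(\ref{rule})$, then $\|r_n\|\le Bn^{-1/2}$.
\end{prop}

One purpose of (\ref{rule}) is to make the Aveiro Method faster. A natural test is the class $H_c$ of all functions
\[
f=\int k_q\,d\sigma(q),\qquad \sigma\text{ a complex measure with compact support}.
\]
By Cauchy's formula, $H_c$ contains all finite linear combinations from the complete dictionary. On this class the non-adaptive method is very fast. Indeed, suppose that the nodes and the support of $\sigma$ lie in $|p|\le a$. For a unit vector $g\in W_n$ the maximum principle gives $|\langle g,f\rangle|\le C_R(2a/(R-a))^n$ for every $R>a$. Hence
\begin{equation}\label{fixed}
\|r_n\|^{1/n}\to0\quad\text{for every $f\in H_c$ and every bounded sequence of nodes.}
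\end{equation}

In this paper we find the rate that (\ref{rule}) can guarantee on $H_c$. Theorem \ref{upper} shows that $\|r_n\|=o(n^{-1/2})$, and that
\[
\|r_n\|=O(n^{-1/2-1/\rho})\qquad\text{if }\mathcal N(R)=O(R^\rho).
\]
Our main result, Theorem \ref{lower}, shows that neither exponent can be increased. For each $\rho$ there is a space with $\mathcal N(R)=O(R^\rho)$, satisfying the BVC of every order, and a linear combination $f$ of $k_0$ and $k_0^{(1)}$, such that (\ref{rule}) determines the nodes uniquely and
\[
\|r_n\|\ge n^{-1/2-1/\rho}(\log n)^{-C}\qquad\text{for infinitely many }n .
\]
The case $\rho=\infty$, with no condition on $\mathcal N$, is included. Thus greedy selection can turn (\ref{fixed}) into algebraic convergence, even for a function that two well chosen nodes recover exactly. The spaces are constructed for this purpose, and we prove no lower bound in the Paley-Wiener space itself.

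The rule (\ref{rule}) is also known as the Pre-Orthogonal Greedy Algorithm \cite{Q}, as $f/P$-greedy interpolation, and as sequential Bayesian quadrature. It differs from the algorithm in \cite{LQ}, which tests derivatives of all orders at each step. The closest upper bounds known to us are those of Karvonen and Santin \cite{KS}. Their general estimate gives $n^{-1/2}$ for this rule. They obtain a faster rate for Sobolev kernels when $\sigma$ is a positive doubling measure whose support satisfies a cone condition. Rates beyond $n^{-1/2}$ for a different rule, the orthogonal greedy algorithm, were proved for compact dictionaries by Siegel and Xu \cite{SX}. As for lower bounds, slow convergence on a two-term target goes back to the example of DeVore and Temlyakov \cite{DT} for the pure greedy algorithm. The idea of building a dictionary together with a slow run is also used in \cite{SX,KlS}. In those works the dictionary may be any set of unit vectors. Here it must be the family of kernels of a de Branges space, and each selected node has to beat every other point of the complex plane.

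The paper is arranged as follows. In \S 2 we give a criterion for the BVC and prove the upper bound. In \S 3 we construct the examples by running the method backwards. In \S 4 we apply the results to spaces of exponential type and to the Paley-Wiener space.

\section{AMUCD in de Branges Spaces}

For each finite set $J$ of indices, $H$ contains $A(p)P(p)/\prod_{j\in J}(p-\xi_j)$ for all polynomials $P$ of degree less than $|J|$. So every finite Hermite interpolation problem is solvable in $H$, and the complete dictionary is linearly independent.

Let $\beta_{n,p}$ be a unit vector spanning $W_n\ominus W_{n+1}$ when $p_{n+1}=p$. If $p$ is not an earlier node, we may take $\beta_{n,p}=Q_nk_p/\|Q_nk_p\|$. By Taylor's formula, the line spanned by $\beta_{n,p}$ depends continuously on $p\in\mathbb C$, also at the earlier nodes. By linear independence, different points $p$ give different lines. Since
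\begin{equation}\label{energy}
\|r_{n+1}\|^2=\|r_n\|^2-|\langle r_n,\beta_{n,p_{n+1}}\rangle|^2,
\end{equation}
the rule (\ref{rule}) asks for a point at which
\[
d_n=\sup_{p\in\mathbb C}|\langle r_n,\beta_{n,p}\rangle|
\]
is attained. The first lemma rests on the classical density argument for the domain of multiplication by $p$ (see \cite{dB}).

\begin{lem}\label{lembvc}
If $\sum_j\mu_j=\infty$, then $H$ satisfies the BVC of every order $m\ge0$.
\end{lem}
\begin{proof}
Let $D$ consist of the functions (\ref{space}) with finitely many nonzero $c_j$ and with $\sum_jc_j\sqrt{\mu_j}\,\xi_j^l=0$ for $0\le l\le m$. By linear algebra, a vector orthogonal to $D$ has coefficients $\sqrt{\mu_j}P(\xi_j)$, where $P$ is a polynomial. These are square summable only if $P=0$. Hence $D$ is dense, and it suffices to prove (\ref{bvc}) for $f\in D$.

For such $f$, the rational function $f/A$ is $O(|p|^{-m-2})$ at infinity, so $p^lf(p)$ belongs to $H$ for $l\le m+1$. Therefore $f_q(p)=(1-p/q)^{m+1}f(p)$ tends to $f$ in $H$ as $|q|\to\infty$. Since $f_q^{(m)}(q)=0$, the quotient in (\ref{bvc}) is at most $\|f-f_q\|$.
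\end{proof}

\begin{lem}\label{key}
Let $f\in H_c$ and fix any sequence of nodes. There are constants $C$ and $R_0$ such that
\[
\|r_n\|^2\le C\Big(\frac{d_n}{R}+d_n^2\,\mathcal N(3R)\Big)\qquad\text{for all $n\ge0$ and $R\ge R_0$.}
\]
\end{lem}
\begin{proof}
After a real translation of length less than one, we may assume that no $\xi_j$ and no node is $0$. It is then enough to prove the estimate with $\mathcal N(2R)$. Let $\sigma$ be supported in $|q|\le a$, put $B=\int\|k_q\|\,d|\sigma|(q)$, and take $R\ge2a$ with $\mathcal N(2R)\ge1$. We drop the index $n$.

Let $T$ be the compact self-adjoint operator that multiplies $c_j$ by $1/\xi_j$, and let $e\in H$ have coefficients $\sqrt{\mu_j}/\xi_j$. Then $(I-\overline qT)k_q=-A(\overline q)e$. Dividing by $\overline q$ and differentiating at the nodes, we get $TW^\perp\subset W^\perp+\mathbb Ce$. Hence the compression $S=QT|_W$ satisfies
\begin{equation}\label{compress}
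(I-\overline qS)Qk_q\in\mathbb C\,Qe\qquad(q\in\mathbb C).
\end{equation}
Let $\zeta$ be nonreal, with $q=1/\overline\zeta$ not among $p_1,\dots,p_n$. Then $Qk_q\ne0$ and $S-\zeta$ is invertible, so $(S-\zeta)^{-1}Qe$ is a nonzero multiple of $Qk_q$. Consequently
\begin{equation}\label{test}
|\langle v,r\rangle|\le d\|v\|\quad\text{whenever }v\in W\text{ and }(S-\zeta)v\in\mathbb C\,Qe .
\end{equation}

We first consider an eigenvector. Let $Su=tu$ and $\|u\|=1$. If $u$ were orthogonal to $Qe$, it would be orthogonal to all the above vectors $Qk_q$, and would vanish identically. Thus $\langle Qe,u\rangle\ne0$, and so every eigenvalue is simple. It follows that $(t-\zeta)(S-\zeta)^{-1}Qe\to\langle Qe,u\rangle u$ as $\zeta\to t$ vertically, and (\ref{test}) gives $|\langle u,r\rangle|\le d$. By the min-max principle, $S$ has at most $\mathcal N(2R)$ eigenvalues with $|t|\ge1/(2R)$. On the rest of the spectrum $1-R^2t^2\ge3/4$. Therefore
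\begin{equation}\label{split}
\|r\|^2\le d^2\mathcal N(2R)+\tfrac43\langle(I-R^2S^2)_+r,r\rangle ,
\end{equation}
where the subscript denotes the positive part.

To estimate the last term, put
\[
h(\zeta)=\int\frac{\overline q}{1-\overline q\zeta}\,Qk_q\,d\sigma(q).
\]
This function is holomorphic near the disc $|\zeta|\le1/R$, and $\|h\|\le2aB$ on that disc. By (\ref{compress}),
\[
r-(S-\zeta)h(\zeta)=\int\frac{(I-\overline qS)Qk_q}{1-\overline q\zeta}\,d\sigma(q)\in\mathbb C\,Qe .
\]
So (\ref{test}) applies to $v(\zeta)=(S-\zeta)^{-1}r-h(\zeta)$. At all but finitely many points of the circle $|\zeta|=1/R$ it gives
\[
|\langle v(\zeta),r\rangle|\le d\Big(\frac{\|r\|}{|\im\zeta|}+2aB\Big).
\]
On this circle $|1-R^2\zeta^2|=2R|\im\zeta|\le2$. We integrate $(1-R^2\zeta^2)\langle v(\zeta),r\rangle$ over it. The term $h$ contributes nothing, and the spectral theorem and Cauchy's formula give
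\[
\langle(I-R^2S^2)_+r,r\rangle\le2d\|r\|+\frac{4aBd}{R}.
\]
Insert this in (\ref{split}) and use $\frac83d\|r\|\le\frac12\|r\|^2+4d^2$.
\end{proof}

\begin{thm}\label{upper}
Let $f\in H_c$, and suppose that all nodes are selected by $(\ref{rule})$, as is possible under the weak BVC. Then $\|r_n\|=o(n^{-1/2})$. If moreover $\mathcal N(R)=O(R^\rho)$ with $0<\rho<\infty$, then $\|r_n\|=O(n^{-1/2-1/\rho})$.
\end{thm}
\begin{proof}
Put $a_n=\|r_n\|^2$. We may assume that all $a_n$, and hence all $d_n$, are positive. By (\ref{energy}), $a_n-a_{n+1}=d_n^2$, so $d_n\to0$. Lemma \ref{key} gives $\limsup a_n/d_n\le C/R$ for all large $R$. Hence
\[
\frac1{a_{n+1}}-\frac1{a_n}\ge\frac{d_n^2}{a_n^2}\to\infty ,
\]
which proves the first assertion. For the second, take $R=d_n^{-1/(1+\rho)}$ in Lemma \ref{key}. For large $n$ we obtain $a_n\le Cd_n^{(2+\rho)/(1+\rho)}$, that is, $a_n^{1+\alpha}\le C'd_n^2$ with $\alpha=\rho/(2+\rho)$. By convexity,
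\[
a_{n+1}^{-\alpha}-a_n^{-\alpha}\ge\alpha\,d_n^2\,a_n^{-1-\alpha}\ge\alpha/C' .
\]
Thus $a_n=O(n^{-1/\alpha})=O(n^{-1-2/\rho})$.
\end{proof}

\section{Sharpness of the Exponent}

We work in the variable $z=1/p$, where a single function will describe both the remainder $r_n$ and the kernel of $W_n$. We construct these functions in decreasing order of $n$. The aim is to reach a remainder that is spread over many poles of almost equal mass, from which the method can remove only one pole at a time.

\subsection{Backward steps}

A {\em state} is a rational function
\[
G(z)=c+\sum_j\frac{\nu_j}{t_j-z},\qquad c,t_j\in\mathbb R,\quad\nu_j>0 ,
\]
where the sum may be empty. We call $\nu_j$ the mass of the pole $t_j$, and write $m=\sum_j\nu_j$. Put
\[
L(z,w)=1+\frac{G(z)-G(\overline w)}{z-\overline w}=1+\sum_j\frac{\nu_j}{(t_j-z)(t_j-\overline w)},\qquad L(z)=L(z,z),
\]
and $\Gamma(G)=\sup_{z\notin\mathbb R}|G(z)|^2/L(z)$. By the Cauchy-Schwarz inequality, $\Gamma(G)\le c^2+m$. Indices and other marks attached to $G$ carry over to $L$, $c$ and $m$.

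Let $x$ be a real zero of $G$, and let $\gamma>0$ and $\theta\ge0$. The {\em step} with parameters $(x,\gamma,\theta)$ replaces $G$ by
\begin{equation}\label{step}
G^+=\frac{G+\gamma\phi}{1+\theta\phi},\qquad
\phi(z)=\frac{\gamma}{x-z}+\theta L(z,x)=\frac{\gamma-\theta G(z)}{x-z}+\theta .
\end{equation}
For $\theta=0$ it simply adds a pole of mass $\gamma^2$ at $x$. The step is a form of the classical Julia-Nevanlinna augmentation (see \cite{AY}). The requirement $G(x)=0$ reflects the known double interpolation property of an optimal node (see \cite{QWQW}).

\begin{lem}\label{lemstep}
$G^+$ is a state, and
\begin{equation}\label{kernel}
L^+(z,w)=(1+\theta^2)\,\frac{L(z,w)+\phi(z)\overline{\phi(w)}}{(1+\theta\phi(z))(1+\theta\overline{\phi(w)})},
\end{equation}
\begin{equation}\label{cm}
c^+=\frac{c+\gamma\theta}{1+\theta^2},\qquad m^+=\frac{m}{1+\theta^2}+\frac{(\gamma-\theta c)^2}{(1+\theta^2)^2}.
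\end{equation}
In any interval, $G^+$ has at most three more poles than $G$.
\end{lem}
\begin{proof}
This is clear for $\theta=0$. For $\theta>0$ put $U=z-x-\gamma/\theta+G$ and $U^+=z-x-\gamma/\theta+G^+$. Then $\phi=\theta U/(z-x)$ and $(1+\theta\phi)U^+=(1+\theta^2)U$, so that
\begin{equation}\label{julia}
\frac{1+\theta^2}{U^+(z)}=\frac1{U(z)}+\frac{\theta^2}{z-x}.
\end{equation}
Hence the real rational function $U^+$ maps the upper half-plane into itself. As $G^+$ is finite at infinity, it is a state. Taking divided differences of (\ref{julia}) at $z$ and $\overline w$ gives (\ref{kernel}). Expanding (\ref{step}) at infinity, where $G=c-m/z+O(z^{-2})$, gives (\ref{cm}).

If $G$ has $l$ poles in an interval, then $U$, which increases between its poles, has at most $l+1$ zeros there. So the right side of (\ref{julia}) has at most $l+2$ poles there. It decreases between them, and therefore has at most $l+3$ zeros.
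\end{proof}

We say that the step has {\em margin} $\epsilon\in(0,1)$ if $G'(x)\le1$ and
\begin{equation}\label{margin}
|G(z)+\gamma\phi(z)|^2\le\gamma^2\big(|\phi(z)|^2+(1-\epsilon)L(z)\big)\qquad(z\notin\mathbb R).
\end{equation}
This inequality will force the method to select the node $1/x$. By (\ref{kernel}) it implies
\begin{equation}\label{gain}
\Gamma(G^+)\le\gamma^2 .
\end{equation}
We give two criteria for it.

\begin{lem}\label{single}
Put $s=\sqrt{G'(x)}$ and $\Gamma=\Gamma(G)$. The step has margin $\epsilon$ if
\[
\Gamma/\gamma^2+s+3\theta\sqrt\Gamma/\gamma\le1-\epsilon .
\]
\end{lem}
\begin{proof}
The hypothesis gives $s\le1$. By the Cauchy-Schwarz inequality, $|L(z,x)|\le\sqrt{2L(z)}$ and
\begin{equation}\label{quot}
\Big|\frac{G(z)}{z-x}\Big|=|L(z,x)-1|\le s\sqrt{L(z)-1}\le\frac s2L(z).
\end{equation}
Hence $|G|^2+2\gamma|G\phi|\le(\Gamma+\gamma^2s+3\gamma\theta\sqrt\Gamma)L$, and (\ref{margin}) follows.
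\end{proof}

For $M$ successive steps with comparable values of $\gamma$, Lemma \ref{single} needs $s=O(1/M)$ on average. The next lemma allows $s$ to be a small constant, provided that poles added at nearby times are far apart.

\begin{lem}\label{pass}
There is an absolute constant $\eta\in(0,1/16)$ with the following property. Let $G_0$ be a state, $M\ge2$, $\omega>0$, and
\[
G_i=G_{i-1}+\frac{\nu_i}{x_i-z},\qquad\nu_i=\omega\Big(1+\frac iM\Big)\qquad(1\le i\le M),
\]
where $x_i$ is a real zero of $G_{i-1}$. Suppose that
\[
\Gamma(G_0)\le\eta\omega,\qquad\omega\log^2M\le\eta,\qquad G_{i-1}'(x_i)\le\eta,\qquad|x_i-x_j|\ge\frac M{|i-j|}\quad(i\ne j).
\]
Then each of the $M$ steps has margin $1/(4M)$.
\end{lem}
\begin{proof}
In this proof $C$ denotes absolute constants. Fix $n\le M$ and $z\notin\mathbb R$. Let $x_j$ be nearest to $z$ among $x_1,\dots,x_n$, and put $w=|x_j-z|$. Then $|x_i-z|\ge|x_i-x_j|/2$ for $i\le n$. Write
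\[
U=\sum_{i<j}\frac{\nu_i}{x_i-z},\qquad V=\sum_{j<i\le n}\frac{\nu_i}{x_i-z}.
\]
All the points $x_i$ are $1$-separated, and if $j<n$ the points $x_j,\dots,x_n$ are $M/(n-j)$-separated. Hence, for small $\eta$,
\[
|U|\le C\omega\log M,\qquad|V|\le C\omega\,\frac{n-j}M\log M,\qquad L_{j-1}\le L_0+C\omega\le2L_0 ,
\]
with all functions evaluated at $z$. Since $G_n=\nu_j/(x_j-z)+G_{j-1}+V$ and $G_{j-1}=G_0+U$,
\[
|G_n|^2\le\frac{\nu_j^2}{w^2}+\frac{2\nu_j|G_{j-1}|}{w}+\frac{2\nu_j|V|}{w}+3\big(|G_0|^2+|U|^2+|V|^2\big).
\]
By (\ref{quot}), the second term is at most $4\sqrt\eta\,\omega L_0$. The last term is at most $C\eta\omega L_0$. The third term vanishes if $j=n$. If $j<n$, it is at most
\[
\frac{(\nu_n-\nu_j)\nu_j}{2w^2}+\frac{2\nu_j|V|^2}{\nu_n-\nu_j}\le\frac{(\nu_n-\nu_j)\nu_j}{2w^2}+C\omega^2\log^2M .
\]
For small $\eta$ we conclude that
\[
|G_n|^2\le\frac{\nu_n+\nu_j}2\cdot\frac{\nu_j}{w^2}+\frac\omega2L_0 .
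\]
For the $n$-th step, (\ref{margin}) reads $|G_n|^2\le\nu_n^2/|x_n-z|^2+(1-\epsilon)\nu_nL_{n-1}$. If $j=n$, this follows with $\epsilon=1/2$. If $j<n$, it follows with $\epsilon=1/(4M)$, because $(\nu_n+\nu_j)/2\le(1-\epsilon)\nu_n$ and $L_0+\nu_j/w^2\le L_{n-1}$.
\end{proof}

To use Lemma \ref{pass} we need zeros with small derivative in prescribed intervals.

\begin{lem}\label{zero}
Let $G$ be a state with $c\ne0$, and let $u<v$ be poles of mass at least $\omega$. Let $\kappa$ be the number of poles in $(u,v]$, and put $\zeta=(u+v)/2+\ii(v-u)/2$. Then $G$ has a zero $x\in(u,v)$ with
\[
G'(x)\le\kappa\,(v-u)^2\,|G(\zeta)|^4\,\omega^{-3}.
\]
\end{lem}
\begin{proof}
Write $F=-1/G=-1/c+\sum_iw_i/(y_i-z)$, where $y_i$ are the zeros of $G$ and $w_i=1/G'(y_i)$. The zeros are real, and exactly $\kappa$ of them lie in $(u,v)$. Let $\Lambda$ be the sum of $w_i$ over these $\kappa$ zeros, and put
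\[
\Sigma=\sum_i\frac{w_i}{|(y_i-u)(y_i-v)|}.
\]
Since $F(u)=F(v)=0$, the same sum without absolute values is zero. So the zeros in $(u,v)$ contribute exactly half of $\Sigma$. Also $\sum_iw_i/(y_i-u)^2=F'(u)\le1/\omega$, and likewise at $v$. By the Cauchy-Schwarz inequality,
\[
\Sigma=\frac2{v-u}\sum_{u<y_i<v}w_i\Big(\frac1{y_i-u}+\frac1{v-y_i}\Big)\le\frac4{v-u}\sqrt{\frac\Lambda\omega}.
\]
On the other hand, $|(y-u)(y-v)|\le|y-\zeta|^2$ for real $y$, so
\[
\Sigma\ge\frac{\im F(\zeta)}{\im\zeta}=\frac1{|G(\zeta)|^2}\sum_j\frac{\nu_j}{|t_j-\zeta|^2}\ge\frac{4\omega}{(v-u)^2|G(\zeta)|^2}.
\]
Thus $\Lambda\ge\omega^3(v-u)^{-2}|G(\zeta)|^{-4}$. Take a zero in $(u,v)$ with $w_i\ge\Lambda/\kappa$.
\end{proof}

\subsection{A block of steps}

Let $G$ be a state and $x$ a zero of $G$. We call the pair $(G,x)$ {\em $\delta$-small} if all poles of $G$ lie in $[-\delta,\delta]$ and
\[
0<x\le\delta,\qquad G'(x)\le\tfrac1{16},\qquad m\le\delta^2,\qquad\sup_{y>0}|G(\ii y)|\le\delta .
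\]
In that case $|c|\le\delta$ and $\Gamma(G)\le2\delta^2$.

\begin{lem}\label{block}
Fix $b\ge2$. Let $N$ be a sufficiently large power of $20$, and put $\delta=N^{-3b}$ and $X=N\log^2N$. From any $\delta$-small pair $(G,x)$ one can reach an $X$-small pair $(\widetilde G,\widetilde x)$, with $\widetilde x\ge1$, in at most $2N$ steps of margin $1/(4N)$, in such a way that the following hold.
\begin{itemize}
\item[{\rm (I)}] The first step uses the zero $x$ and has $\theta=N^{-b}/4$. The other steps use zeros in $[1,X]$ and have $\theta=0$. The number of steps and their parameters $\gamma$ depend only on $N$ and $b$.
\item[{\rm (II)}] Each of the last $\lceil N(\log N)^{-14}\rceil$ steps has $\gamma^2\ge(\log N)^{-250}$.
\item[{\rm (III)}] $\widetilde L(\ii\delta)\ge N^{2b}$, and $\widetilde L(\ii y)\ge x^2L(\ii y)$ for all $y>0$.
\end{itemize}
\end{lem}
\begin{proof}
All estimates as $N\to\infty$ are uniform in $(G,x)$. Put $\omega_0=N^{-2b}$.

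\medskip
\noindent{\em Stage 1: creating a positive constant term.} Make the step with zero $x$, $\gamma=N^{-b}$ and $\theta=\gamma/4$. Note that $\delta=\gamma^3$. By Lemma \ref{single} the step has margin $1/2$. By (\ref{gain}) and (\ref{cm}),
\begin{equation}\label{after}
\Gamma(G^+)\le\omega_0,\qquad c^+=(1+o(1))\,\omega_0/4,\qquad m^+=(1+o(1))\,\omega_0 .
\end{equation}
For $|z|\ge1$ we have $|G|\le2\delta$ and $|\theta\phi|<1$. So all poles of $G^+$ lie in $(-1,1)$.

At $z=\ii y$, $y>0$, we have $|\theta G|\le\gamma/2$. As $x>0$, the last expression in (\ref{step}) shows that $-\pi/6\le\arg\phi\le2\pi/3$. Hence
\[
\tfrac12\max(1,\theta|\phi|)\le|1+\theta\phi|\le1+\theta^2+2\theta\gamma/x\le1/x .
\]
By (\ref{step}) and (\ref{kernel}) it follows that $|G^+(\ii y)|\le2\delta+2\gamma/\theta\le9$ and $L^+(\ii y)\ge x^2L(\ii y)$. At $y=\delta$ we have $|\phi|\ge\gamma/(4\delta)-\theta\ge1/\theta$, and so $L^+(\ii\delta)\ge1/(4\theta^2)\ge N^{2b}$. The later steps only add poles and hence increase $L$. This proves (III).

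\medskip
\noindent{\em Stage 2: placing $N$ light poles.} Since $c^+>0$, the current state always has exactly one zero to the right of all its poles. For $i=1,\dots,N$, call this zero $y_i$ and add a pole of mass $\omega_0(1+i/N)$ there. Summing over the poles present before the $i$-th addition, we have
\[
\sum_j\frac{\nu_j}{y_i-t_j}=c^+ .
\]
With (\ref{after}), this gives $y_1\ge m^+/c^+-1\ge2$ and $y_{i+1}-y_i\ge\omega_0/c^+\ge1$. So every denominator is at least $1$, and the derivative of the current state at $y_i$ is at most $c^+\le N^{-4}$. Inductively, (\ref{gain}) gives $\Gamma/\gamma^2\le1-1/(2N)$ at each of these steps. By Lemma \ref{single} they have margin $1/(4N)$.

Put $y_0=1$. The state before the $i$-th addition is negative on $(y_{i-1},y_i)$. Hence
\[
1\le\sum_{j=0}^N\min\Big(1,\frac{10}{|y-y_j|}\Big)\qquad(1<y<y_N).
\]
Integration gives $y_N-1\le20(N+1)(1+\log y_N)$, and so $y_N\le X$. We call $y_1,\dots,y_N$ the poles of level $0$.

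\medskip
\noindent{\em Stage 3: raising the masses.} Put $\omega_l=\omega_{l-1}^{4/5}$ and $M_l=N/20^l$. Let $l_*$ be the largest $l$ with $\omega_l\le(\log N)^{-200}$. For large $N$ we have $l_*\ge1$ and $(5/4)^{l_*}\le\log N$. Since $20<(5/4)^{13.5}$,
\begin{equation}\label{levels}
\omega_{l_*}\ge(\log N)^{-250},\qquad20^{l_*}\le(\log N)^{13.5}.
\end{equation}
For $l=1,\dots,l_*$ we shall add $M_l$ poles of level $l$. They will be $1$-separated, lie in $[1,X]$, and have masses in $[\omega_l,2\omega_l]$, as is true for $l=0$.

Suppose that level $l-1$ is complete, and write $M=M_l$. Consecutive poles of level $l-1$ bound $20M-1$ intervals $(u,v]$, each of length at least $1$. At most $M$ of these are longer than $X/M$. There are at most $2N$ poles in $[1,X]$, so at most $2M$ of the intervals contain more than $N/M$ poles. Choose $9M$ of the remaining intervals, and number them $0,\dots,9M-1$ from left to right. For $i=1,\dots,M$ let $I_i$ be the interval numbered $\lfloor9M\{i\sqrt2\}\rfloor$, where the braces denote the fractional part. For every integer $h\ge1$, the distance from $h\sqrt2$ to $\mathbb Z$ is at least $1/(3h)$. Hence
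\[
\operatorname{dist}(I_i,I_j)\ge\frac{3M}{|i-j|}-2\ge\frac M{|i-j|}\qquad(i\ne j).
\]
For $i=1,\dots,M$ in turn, let $x_i\in I_i$ be the zero of the current state $G_{\rm cur}$ given by Lemma \ref{zero}, and add a pole of mass $\omega_l(1+i/M)$ at $x_i$.

Each level is $1$-separated, and the numbers $\omega_0,\dots,\omega_l$ grow at least geometrically. Together with (\ref{after}), this gives $|G_{\rm cur}(\zeta)|\le C\omega_l\log N$ for $\im\zeta\ge1/2$, with an absolute constant $C$. Lemma \ref{zero} and (\ref{levels}) now yield
\[
G_{\rm cur}'(x_i)\le\frac NM\Big(\frac XM\Big)^2\frac{(C\omega_l\log N)^4}{\omega_{l-1}^3}
=C^4\,20^{3l}(\log N)^8\,\omega_l^{1/4}\le\frac{C^4}{\log N}.
\]
By (\ref{gain}), the state at the start of level $l$ has $\Gamma\le2\omega_{l-1}=2\omega_l^{1/4}\omega_l$. Thus, for large $N$, all hypotheses of Lemma \ref{pass} hold with $\omega=\omega_l$, and the steps have margin $1/(4M)\ge1/(4N)$.

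Finally, omit the very last step of level $l_*$, and call its zero $\widetilde x$. Let $\widetilde G$ be the state reached. Then $\widetilde G'(\widetilde x)\le1/16$. The poles added in Stages 2 and 3 lie in $[1,X]$ and have total mass at most $N$. Hence $\widetilde m\le X^2$ and $|\widetilde G(\ii y)|\le9+N\le X$, so the pair is $X$-small. At most $N+N/19$ steps were made. Assertion (I) holds by construction, and (II) follows from (\ref{levels}).
\end{proof}

We shall use Lemma \ref{block} after a change of scale. For $\lambda>0$, replacing $G(z)$ by $\lambda G(z/\lambda)$ replaces $L(z)$ by $L(z/\lambda)$. It turns a step $(x,\gamma,\theta)$ into a step $(\lambda x,\lambda\gamma,\theta)$ with the same margin, and a $\delta$-small pair into a $\lambda\delta$-small pair.

\subsection{The example}

\begin{thm}\label{lower}
Let $0<\rho\le\infty$. There exist a de Branges space $H(A,\mu)$, a function $f\in\operatorname{span}\{k_0,k_0^{(1)}\}$ and a constant $C$ with the following properties.
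\begin{itemize}
\item[{\rm (I)}] The BVC of every order holds. If $\rho<\infty$, then $\sum_{\xi_j\ne0}|\xi_j|^{-\rho}<\infty$, and in particular $\mathcal N(R)=O(R^\rho)$.
\item[{\rm (II)}] At each step of AMUCD for $f$, the minimizer in $(\ref{rule})$ is unique and real.
\item[{\rm (III)}] $\|r_n\|\ge n^{-1/2-1/\rho}(\log n)^{-C}$ for infinitely many $n$. If $\rho<\infty$, then also $\|r_n\|\ge n^{-C}$ for all large $n$.
\end{itemize}
\end{thm}
\begin{proof}
{\em Joining the blocks.} Put $b=2+1/\rho$. For large powers $N_1<N_2<\cdots$ of $20$, set
\[
\ell_k=\frac{N_k^{-1/\rho}}{\log N_k},\qquad\lambda_k=\frac{\ell_k}{N_k\log^2N_k}.
\]
Choose them so that $N_{k+1}\ge N_k^2$ and $\ell_{k+1}\le\lambda_kN_k^{-3b}$. If $\rho<\infty$, we do so by taking $N_{k+1}=N_k^D$ with a fixed large integer $D$. Let block $k$ be the procedure of Lemma \ref{block} with $N=N_k$, scaled by $\lambda_k$. It takes an $\ell_{k+1}$-small pair to an $\ell_k$-small pair whose zero is at least $\lambda_k$.

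For each $J$, start from the state $G\equiv0$ with the zero $\ell_{J+1}$, and apply the blocks $J,J-1,\dots,1$. Number the states in the opposite order. Thus $G_0^J$ is the final state, and $G_{n-1}^J$ arises from $G_n^J$ by a step $(x_n^J,\gamma_n,\theta_n)$ with margin $\epsilon_n$. Block $k$ consists of the steps $n_{k-1}<n\le n_k$, where $n_0=0$ and $n_k\le4N_k$. For these $n$ we have $\epsilon_n=1/(4N_k)$ and $x_n^J\in[\lambda_{k+1},\ell_k]$. The numbers $n_k$, $\gamma_n$ and $\theta_n$ do not depend on $J\ge k$.

Within a block, all steps after the first only add poles. So every state has its poles in $[-\ell_1,\ell_1]$, and has $m\le\ell_1^2$ and $|c|\le\ell_1$. By Helly's theorem and a diagonal argument, there is a subsequence of $J$ along which, for every $n$, the points $x_n^J$ converge to some $x_n>0$, the constant terms of $G_n^J$ converge, and the measures carried by their poles converge weakly. Denote the limit functions on $\mathbb C\setminus\mathbb R$ by $G_n$, $L_n$ and $\phi_n$.

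The relations (\ref{step}), (\ref{kernel}) and (\ref{margin}) pass to the limit, with $G=G_n$ and $G^+=G_{n-1}$. Here $1+\theta_n\phi_n$ has no nonreal zeros, because $|1+\theta_n\phi_n|^2L_{n-1}\ge1$. From $(G_n^J)'(x_n^J)\le1$ and (\ref{quot}) we also obtain
\begin{equation}\label{vertical}
L_n(x_n+\ii y)\le2,\qquad|G_n(x_n+\ii y)|\le y\qquad(y>0).
\end{equation}

\medskip
\noindent{\em The space and the target.} Write $G_0(z)=c+\int(t-z)^{-1}d\nu(t)$. The state $G^J_{n_k}$ has no poles in $|t|>\ell_{k+1}$. By Lemma \ref{lemstep}, applied to the two half-lines, $G_0^J$ has at most $6n_k\le24N_k$ poles there. The same bound holds for the support of $\nu$. Since $|G_0(\ii y)|\le\ell_1$, the measure $\nu$ has no mass at $0$. So $\nu$ consists of masses $\nu_j$ at points $t_j\ne0$, $j\ge1$, which can accumulate only at $0$. If $\rho<\infty$, then
\[
\sum_j|t_j|^\rho\le24\sum_kN_k\ell_k^\rho=24\sum_k(\log N_k)^{-\rho}<\infty .
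\]
By Lemma \ref{block}(III), block $j$ multiplies $L(\ii y)$ by at least $(\lambda_{j+1}/\lambda_j)^2$. Using the other half of that assertion for block $k$, we get
\[
1+\sum_j\frac{\nu_j}{t_j^2}\ge L_0(\ii\lambda_kN_k^{-3b})\ge N_k^{2b}\,\frac{\lambda_k^2}{\lambda_1^2}=\frac{N_k^2}{\lambda_1^2\log^6N_k}\to\infty .
\]
In particular there are infinitely many $t_j$. Put $\xi_0=0$ and $\mu_0=1$, and put $\xi_j=1/t_j$ and $\mu_j=\nu_j/t_j^2$ for $j\ge1$. Then $\sum\mu_j/(1+\xi_j^2)<\infty$ and $\sum\mu_j=\infty$. Let $A$ be any real entire function with exactly these zeros, all simple. By Lemma \ref{lembvc}, the space $H(A,\mu)$ satisfies (I).

With $\Phi_0(p)=A(p)/p$, the kernel of this space is $k_q(p)=\Phi_0(p)\Phi_0(\overline q)L_0(1/p,1/q)$. Define $f(p)=\Phi_0(p)G_0(1/p)$. Since $L_0(z,1/q)=1-\overline q\,(G_0(z)-c)+O(|q|^2)$ as $q\to0$,
\begin{equation}\label{target}
f=\Big(c-\frac{\partial}{\partial\overline q}\Big)\frac{k_q}{\Phi_0(\overline q)}\bigg|_{q=0}\in\operatorname{span}\{k_0,k_0^{(1)}\}.
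\end{equation}

\medskip
\noindent{\em The selected nodes.} Put
\[
\tau_n=\prod_{i\le n}(1+\theta_i^2)^{-1/2},\qquad\Phi_n(p)=\frac{\sqrt{1+\theta_n^2}\;\Phi_{n-1}(p)}{1+\theta_n\phi_n(1/p)}.
\]
For nonreal $p$ and $q$ write $z=1/p$ and $w=1/q$. We prove by induction that the $n$-th node must be $1/x_n$, and that
\begin{equation}\label{induct}
(Q_nk_q)(p)=\Phi_n(p)\overline{\Phi_n(q)}L_n(z,w),\qquad r_n(p)=\tau_n\Phi_n(p)G_n(z).
\end{equation}
These formulas hold for $n=0$. If they hold for $n-1$, then (\ref{kernel}) and (\ref{step}) give
\begin{equation}\label{before}
\begin{split}
(Q_{n-1}k_q)(p)&=\Phi_n(p)\overline{\Phi_n(q)}\big(L_n(z,w)+\phi_n(z)\overline{\phi_n(w)}\big),\\
r_{n-1}(p)&=\tau_n\Phi_n(p)\big(G_n(z)+\gamma_n\phi_n(z)\big).
\end{split}
\end{equation}
Let $w=x_n+\ii y$ with $y\downarrow0$, and put $v_q=Q_{n-1}k_q/\overline{\Phi_n(q)\phi_n(w)}$. By (\ref{vertical}), $|\phi_n(w)|\to\infty$, while $G_n(w)$, $L_n(w)$ and, for fixed $z$, $L_n(z,w)$ stay bounded. Hence
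\[
\|v_q\|\to1,\qquad v_q(p)\to\beta(p):=\Phi_n(p)\phi_n(z),\qquad\langle r_{n-1},v_q\rangle\to\tau_n\gamma_n .
\]
Each $v_q$ is a multiple of $\beta_{n-1,q}$, and $q\to1/x_n$. By the continuity noted in \S 2, $\beta$ is a unimodular multiple of $\beta_{n-1,1/x_n}$, and $\langle r_{n-1},\beta\rangle=\tau_n\gamma_n$. By (\ref{before}), the inequality (\ref{margin}) now becomes
\[
|\langle r_{n-1},\beta_{n-1,p}\rangle|^2\le\tau_n^2\gamma_n^2\big(1-\epsilon_n+\epsilon_n|\langle\beta,\beta_{n-1,p}\rangle|^2\big).
\]
By continuity this holds for all $p\in\mathbb C$, including the earlier nodes. For $p\ne1/x_n$ we have $|\langle\beta,\beta_{n-1,p}\rangle|<1$. So $p_n=1/x_n$ is the only choice allowed by (\ref{rule}). Subtracting the components along $\beta$ in (\ref{before}) gives (\ref{induct}). This proves (II), and shows that
\[
\|r_{n-1}\|^2-\|r_n\|^2=\tau_n^2\gamma_n^2 .
\]

\medskip
\noindent{\em The error.} Since $\sum_n\theta_n^2\le\sum_kN_k^{-2b}<\infty$, we have $\tau:=\inf_n\tau_n>0$. Put $M=\lceil N_k(\log N_k)^{-14}\rceil$. The last $M$ steps in the construction of block $k$ have the indices $n_{k-1}+1,\dots,n_{k-1}+M$. For $n=n_k':=n_{k-1}+\lfloor M/2\rfloor$, Lemma \ref{block}(II) therefore gives
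\[
\|r_n\|^2\ge\tau^2\,\frac M2\,\lambda_k^2(\log N_k)^{-250}\ge\frac{\tau^2}2N_k^{-1-2/\rho}(\log N_k)^{-270}.
\]
For large $k$ we have $N_k\le n(\log n)^{15}$ and $\log N_k\le2\log n$. This proves the first part of (III). If $\rho<\infty$, then $n_{k+1}'\le4N_k^D\le(n_k')^{2D}$ for large $k$. As $\|r_n\|$ decreases, the second part follows.
\end{proof}

\begin{remark}

$(1)$ By (\ref{target}), the two nodes $p_1=p_2=0$ recover $f$ exactly, and by (\ref{fixed}) every bounded sequence of nodes gives faster than geometric convergence. The slow rate is caused by the selection rule alone.

$(2)$ Since all the selected nodes are real, the same run occurs when the minimum in (\ref{rule}) is taken over the real line.

$(3)$ We have not tried to minimize the power of the logarithm. We do not know whether it can be removed, or whether the exponent $1/2+1/\rho$ can be attained for all $n$ rather than along a subsequence.
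\end{remark}

\section{Applications}

\subsection{Spaces of exponential type}

The de Branges spaces that share the growth of the Paley-Wiener space are those whose elements have exponential type. For them the worst-case exponent on $H_c$ is $3/2$.

\begin{thm}\label{type}
Let $H$ be a de Branges space of functions of exponential type that satisfies the weak BVC. Then AMUCD gives $\|r_n\|=O(n^{-3/2})$ for every $f\in H_c$. There are such a space, satisfying the BVC of every order, and a function $f\in\operatorname{span}\{k_0,k_0^{(1)}\}$, for which
\[
\limsup_{n\to\infty}n^{3/2+\epsilon}\|r_n\|=\infty\qquad\text{for every }\epsilon>0 .
\]
\end{thm}
\begin{proof}
Since $A(p)/(p-\xi_j)$ belongs to $H$, the function $A$ has exponential type. Jensen's formula gives $\mathcal N(R)=O(R)$, and Theorem \ref{upper} applies.

For the example take $\rho=1$ in Theorem \ref{lower}. In its proof we may choose $A(p)=p\prod_{j\ge1}(1-p/\xi_j)$. Then
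\[
\|k_p\|^2=\sum_{j\ge0}\mu_j\Big|\frac{A(p)}{p-\xi_j}\Big|^2\le\Big(1+|p|^2\sum_{j\ge1}\frac{\mu_j}{\xi_j^2}\Big)\exp\Big(2|p|\sum_{j\ge1}\frac1{|\xi_j|}\Big).
\]
So every element of the space has exponential type.
\end{proof}

\subsection{Paley-Wiener space}

Mai and Qian verify the BVC of each fixed order for the Hardy space. For $W(\pi/h)$ they prove the weak BVC and leave the stronger condition open \cite[\S 3.2]{MQ}.

\begin{thm}
The Paley-Wiener space $W(\pi/h)$, $h>0$, satisfies the BVC of every fixed order. For every $f\in H_c$ in this space, AMUCD gives $\|r_n\|=O(n^{-3/2})$.
\end{thm}
\begin{proof}
By Shannon's theorem, $W(\pi/h)$ is the space (\ref{space}) with $A(p)=\sin(\pi p/h)$, $\xi_j=jh$ and $\mu_j=h/\pi^2$ for $j\in\mathbb Z$. Apply Lemma \ref{lembvc} and Theorem \ref{type}.
\end{proof}

We do not claim that $3/2$ is the best exponent for this particular space. By Theorem \ref{type}, a proof of any larger exponent must use more than the de Branges structure, the exponential type and the BVC.

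\end{document}
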